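# Exact Signature-Transport Premiums on One Asset: Inapproximable for a Sparse Word Set, Computable for Complete Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In signature-induced optimal transport (Sig-OT), robust values are bounded through an effective budget $\kappa$, obtained by forgetting that feature vectors must come from paths. We show that, in general, no algorithm can recover what this relaxation loses. We construct one finite word set on one asset, one target coordinate, and a computable sequence of budget profiles. For any baseline with integrable selected coordinates, the relaxed premium is exact along some profiles. Along all the others, which have density one, it is too large by a factor tending to infinity, provided the budgets are large relative to the baseline. Nevertheless, any algorithm producing valid upper bounds improves on $\kappa$ for only finitely many profiles. The same holds for the leading constant of worst-case tail probabilities, with budgets of any size. The word set is sparse and of very high level. In contrast, for one asset, positive budgets and a computable baseline such as Brownian motion, the exact premium is computable for every complete word set of level at least three, and for every word set after two suitable words are added.

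## 1 Introduction

A robust valuation is useful only if its worst case is a possible model. On path space, this requirement is hard to impose. Ichiba and Shi (2026) describe model uncertainty around a baseline $P_0$ by selecting a finite set $\mathcal W$ of signature words and assigning a transport budget $\delta_I$ to each. A law belongs to their ambiguity set $\mathcal U_\delta(P_0)$ if one coupling with $P_0$ meets all the budgets. For a score $s=\sum_{I\in\mathcal W}\ell_IS^I$ they prove

$$
\operatorname{Prem}_\delta(s):=\sup_{Q\in\mathcal U_\delta(P_0)}\mathbb E_Q[s]-\mathbb E_{P_0}[s]\ \le\ \kappa:=\sum_{I\in\mathcal W}|\ell_I|\delta_I. \tag{1.1}
$$

The same number $\kappa$ determines their bound on tail probabilities and the penalty in their sparse learning method.

These bounds let the feature vector range over all of $\mathbb R^{\mathcal W}$. Ichiba and Shi show by a level-two example that this can be wasteful, and call the difference the *realizability gap*. In their example a single shuffle identity explains the gap. It is therefore natural to hope that imposing the shuffle identities, further inequalities, or a hierarchy of convex relaxations would approach the exact value. We ask whether any such procedure exists.

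The answer depends on the word set. Given a computably enumerable set $K$ of positive integers, we construct a word set $\mathcal W$, a word $J\in\mathcal W$ and budget profiles $\theta^1,\theta^2,\dots$. For budgets within a factor two of $\kappa\theta^e$, with $\kappa$ above an explicit threshold,

$$
\operatorname{Prem}_\delta(S^J)=\kappa\quad(e\in K),\qquad\qquad \operatorname{Prem}_\delta(S^J)\le \frac{C\kappa}{e}\quad(e\notin K).
$$

A suitable choice of $K$ makes the second case typical, yet algorithmically certifiable only finitely often.

**Contribution.** Theorem 3.2 proves this dichotomy, together with a version for tail probabilities that allows budgets of any size. Corollary 3.3 deduces that, for one fixed word set, the exact premium cannot be computed within any constant factor. Theorem 3.4 gives an algorithm for complete word sets, and for arbitrary word sets enlarged by two words, when the baseline is computable. All results concern one asset and the original coordinate-wise costs. We do not try to minimize the level of the hard word set, which is far beyond those used in practice.

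**Connections to the literature.** Tractable reformulations of transport-based robust problems are developed by Mohajerin Esfahani and Kuhn (2018) and Blanchet and Murthy (2019). Schell (2026) characterizes the infinite tensor series that are signatures of bounded-variation paths. Kenyon (2026) studies feasible regions for the closely related densities of patterns in binary words.

Our first step, Lemma 4.1, follows the strategy of Hatami and Norine (2011), who encode Diophantine equations in inequalities between graph densities. See also Seki (2011) for subword counts and Chen (2026) for entropies. Undecidability of exact inequalities does not rule out approximation: as Hatami and Norine point out, graph density inequalities can be verified up to any additive error.

The main work here is to obtain an unbounded gap using budgets on *individual* coordinates, which cannot refer to cancellations within a linear combination. We build a circuit in which the vanishing of some coordinates forces others to equal prescribed linear combinations, up to a common factor. This is in the spirit of the universality theorem of Mnëv (1988). Two ingredients have known antecedents. Integrals with an inserted letter appear in signature inversion (Chang and Lyons, 2019). The use of a large odd power of a control as an independent direction goes back to Jurdjevic and Kupka (1985).

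**Organization.** Section 2 fixes notation. Section 3 states a pathwise dichotomy and derives the results on robust values. Section 4 constructs the word set, and Section 5 concludes. Appendix A proves Lemma 4.1, and Appendix B proves Theorem 3.4.

## 2 Preliminaries

The horizon is $1$, and $\mathcal X$ is the space of continuous paths $x:[0,1]\to\mathbb R$ with $x_0=0$, under the uniform norm. We write $\|x\|_p$ for the $L^p$ norm and $\mathbb N=\{1,2,\dots\}$.

### 2.1 Path signatures

Words use the letter $0$ for time and $1$ for the state, and exponents denote repeated letters. With $s_0=s$ and $s_{r+1}=t$, the time-augmented signature is

$$
S^{1^{c_0}01^{c_1}0\cdots01^{c_r}}_{s,t}(x)=\int_{s<s_1<\dots<s_r<t}\ \prod_{i=0}^r\frac{(x_{s_{i+1}}-x_{s_i})^{c_i}}{c_i!}\,ds_1\cdots ds_r. \tag{2.1}
$$

This agrees with the usual definition for bounded-variation paths and with the Stratonovich definition for continuous semimartingales. We abbreviate $S^w=S^w_{0,1}$, and call a finite linear combination of these coordinates a *score*. If $\|x\|_\infty\le\frac12$, every coordinate has modulus at most $1$.

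Formula (2.1) is continuous in $x$, so the standard identities (Friz and Victoir, 2010) hold on all of $\mathcal X$. Write $u*w$ for the shuffle product and $\overleftarrow v$ for the reversal of $v$. Then

$$
S_{0,1}=S_{0,s}\otimes S_{s,1},\qquad S^u_{s,t}S^w_{s,t}=S^{u*w}_{s,t},\qquad (S_{s,t}^{-1})^v=(-1)^{|v|}S^{\overleftarrow v}_{s,t}. \tag{2.2}
$$

**Lemma 2.1 (Independent running coordinates).** Fix $N$. Every Lipschitz path is a uniform limit of Lipschitz paths for which the functions $s\mapsto S^u_{0,s}$, $|u|\le N$, are linearly independent.

*Proof.* Let $\mathcal S\subseteq T^N(\mathbb R^2)$ be the span of the truncated signatures of time-augmented piecewise linear paths of arbitrary duration. By Chen's identity it is a unital subalgebra. It contains $\exp(\tau(e_0+ce_1))$ for all $\tau\ge0$ and $c\in\mathbb R$, and hence $e_0$ and $e_1$. So $\mathcal S=T^N(\mathbb R^2)$.

Choose such a path $z$ for which the span $V$ of the running signatures has maximal dimension. No continuation of $z$ enlarges $V$, so $S(z)\otimes\mathcal S\subseteq V$. Since $S(z)$ is invertible, $V$ is the whole space. Thus the running coordinates of $z$ are independent.

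Rescaling time and space preserves independence. Now replace a short initial part of the given path by a small copy of $z$, followed by a segment rejoining the path. ∎

### 2.2 Sig-OT ambiguity and the ambient relaxation

Let $\mathcal W$ be a finite set of nonempty words and put $\Phi=(S^I)_{I\in\mathcal W}$. A *baseline* is a law $P_0$ on $\mathcal X$ under which $\Phi$ is integrable. For $\delta\in(0,\infty)^{\mathcal W}$, the set $\mathcal U_\delta(P_0)$ consists of the laws of paths $X'$ that can be coupled with $X\sim P_0$ so that

$$
\mathbb E|S^I(X')-S^I(X)|\le\delta_I,\qquad I\in\mathcal W.
$$

We set the normalizers of Ichiba and Shi equal to one, since they only rescale the budgets. Put $\mathfrak P_\delta(A)=\sup_{Q\in\mathcal U_\delta(P_0)}Q(A)$.

The *ambient relaxation* replaces $\Phi(X')$ by an arbitrary random vector. Its premium is exactly the number $\kappa$ in (1.1) (Ichiba and Shi, 2026, Proposition 3.3). Write $\overline{\mathfrak P}_\delta$ for the relaxed worst-case probability of a half-space, so that $\mathfrak P_\delta\le\overline{\mathfrak P}_\delta$. For the score $S^J$ we have $\kappa=\delta_J$.

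**Lemma 2.2 (Relaxed tail constant).** For $J\in\mathcal W$, we have $b\,\overline{\mathfrak P}_\delta(S^J\ge b)\to\delta_J$ as $b\to\infty$.

*Proof.* For $0<\varepsilon<1$, Markov's inequality bounds the relaxed probability by

$$P_0(S^J\ge\varepsilon b)+\frac{\delta_J}{(1-\varepsilon)b}.$$

The first term is $o(1/b)$ by integrability. For the lower bound, reset coordinate $J$ to $b$ on an independent event of probability $\delta_J/(b+\mathbb E_{P_0}|S^J|)$. ∎

### 2.3 Computability

A set is *computably enumerable* (c.e.) if an algorithm lists its elements. We use three classical facts.

1. Every c.e. subset of $\mathbb N$ has the form $\{m\in\mathbb Z:P(m,\zeta)=0\text{ for some }\zeta\in\mathbb Z^d\}$, where $P$ is an integer polynomial. This is the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993).
2. There is a c.e. set $K_\star\subset\mathbb N$ of density zero that meets every infinite c.e. set. Following Post (1944), take from the $i$-th c.e. set the first listed element exceeding $i^2$, if there is one.
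3. First-order statements about the ordered field of real numbers are decidable (Tarski, 1951).

## 3 The Realizability Gap

### 3.1 A pathwise dichotomy

**Proposition 3.1 (Pathwise dichotomy).** Let $K\subseteq\mathbb N$ be c.e. There are a finite word set $\mathcal W$, a word $J\in\mathcal W$, an integer $C_0$, and a computable sequence of positive rational vectors $\theta^e\in\mathbb Q^{\mathcal W}$ with $\theta^e_J=1$, such that the following hold for all $e\in\mathbb N$.

(i) If $e\in K$, then for every $\lambda\ge0$ there is a Lipschitz path $y$ with

$$
|S^J(y)-\lambda|\le C_0,\qquad |S^I(y)|\le\tfrac12\lambda\theta^e_I+C_0\quad(I\in\mathcal W\setminus\{J\}).
$$

(ii) If $e\notin K$, then every $y\in\mathcal X$ satisfies

$$
|S^J(y)|\le\frac{C_0}{e}\sum_{I\in\mathcal W}\frac{1+|S^I(y)|}{\theta^e_I}.
$$

*Proof.* See Section 4. ∎

### 3.2 Robust expectations and worst-case probabilities

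Say that a positive budget vector $\delta$ has *type $e$* if

$$
\tfrac12\delta_J\theta^e_I\le\delta_I\le2\delta_J\theta^e_I,\qquad I\in\mathcal W.
$$

These vectors form a cone with nonempty interior, so the budgets need not be finely tuned. Given a baseline, fix an integer $B\ge1+\max_I\mathbb E_{P_0}|S^I|$ and put $b_e=B/\min_I\theta^e_I$.

**Theorem 3.2 (Exactness or an unbounded gap).** For the data of Proposition 3.1 there is an integer $C$ with the following property. Let $P_0$ be any baseline, let $\delta$ have type $e$, and put $\kappa=\delta_J$.

(i) If $e\in K$, then $\operatorname{Prem}_\delta(S^J)=\kappa$, and

$$
\mathfrak P_\delta(S^J\ge b)\ge\frac{\kappa}{b+Cb_e}\qquad\text{for all }b\ge\kappa.
$$

In particular, $b\,\mathfrak P_\delta(S^J\ge b)\to\kappa$ as $b\to\infty$.

(ii) If $e\notin K$, then

$$
\limsup_{b\to\infty}\,b\,\mathfrak P_\delta(S^J\ge b)\le \frac{C\kappa}{e}.
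$$

If moreover $\kappa\ge b_e$, then $\operatorname{Prem}_\delta(S^J)\le C\kappa/e$.

*Proof.* (i) Take $\lambda\ge\kappa$ and the path $y$ of Proposition 3.1(i). Put $c=2(C_0+1)b_e$, so that $C_0+B\le c\,\theta^e_I/2$ for every $I$. Let $X'=y$ on an independent event of probability $p=\kappa/(\lambda+c)$, and let $X'=X$ otherwise.

The cost in coordinate $J$ is at most $p(\lambda+C_0+B)\le\kappa$. For $I\ne J$ it is at most

$$
p\left(\tfrac12\lambda\theta^e_I+C_0+B\right)\le\tfrac12\kappa\theta^e_I\le\delta_I.
$$

Hence the coupling is feasible. It raises the mean of $S^J$ by at least $p(\lambda-C_0-B)$, which tends to $\kappa$ as $\lambda\to\infty$. With (1.1), this identifies the premium.

Taking $\lambda=b+C_0$ gives $S^J(y)\ge b$ and $p\ge\kappa/(b+(3C_0+2)b_e)$. The limit follows from Lemma 2.2.

(ii) For any feasible coupling, Proposition 3.1(ii) gives $|S^J(X')|\le\Delta+U$ and $|S^J(X)|\le U$, where

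$$
\Delta=\frac{C_0}{e}\sum_I\frac{|S^I(X')-S^I(X)|}{\theta^e_I},\qquad U=\frac{C_0}{e}\sum_I\frac{1+|S^I(X)|}{\theta^e_I}.
$$

Here $\mathbb E\Delta\le2C_0|\mathcal W|\kappa/e$ and $\mathbb EU\le C_0|\mathcal W|b_e/e$. Therefore

$$
\mathfrak P_\delta(S^J\ge b)\le\frac{4C_0|\mathcal W|\kappa}{eb}+P_0(U\ge b/2),
$$

and the last term is $o(1/b)$. The increase in the mean of $S^J$ is at most $\mathbb E\Delta+2\mathbb EU$. When $\kappa\ge b_e$, this is at most $4C_0|\mathcal W|\kappa/e$. ∎

**Corollary 3.3 (No algorithmic improvement of the effective budget).** Take $K=K_\star$, so that Theorem 3.2(ii) applies to a set of indices $e$ of density one. Fix any baseline, for example Brownian motion.

(a) Suppose an algorithm takes a positive rational $\delta$ and, whenever it halts, returns a rational upper bound for $\operatorname{Prem}_\delta(S^J)$. For all but finitely many $e$, it never returns less than $\kappa$ on a budget of type $e$.

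(b) Suppose an algorithm likewise returns upper bounds for $\mathfrak P_\delta(S^J\ge b)$, with $b$ rational. For all but finitely many $e$, it never returns less than $\kappa/(b+Cb_e)$ when $\delta$ has type $e$ and $b\ge\kappa$.

(c) No algorithm computes $\operatorname{Prem}_\delta(S^J)$ for all positive rational $\delta$ within a fixed multiplicative factor. None does so within additive error $c\kappa$ for a fixed $c<\frac12$.

*Proof.* Run the algorithm in (a) on all rational inputs in parallel. List $e$ whenever an input of type $e$ produces an output below $\kappa$. The resulting set is c.e., and by Theorem 3.2(i) it is disjoint from $K_\star$. Hence it is finite. The same argument proves (b), since $(b_e)$ is computable.

An estimate within a rational factor $\Gamma$ yields a valid upper bound of at most $\Gamma^2\operatorname{Prem}_\delta(S^J)$. An estimate within $c\kappa$, where we may take $c$ rational, yields one of at most $\operatorname{Prem}_\delta(S^J)+2c\kappa$. At $\delta=b_e\theta^e$, both are below $\kappa$ for all large $e\notin K_\star$. This contradicts (a). ∎

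The constant $\frac12$ is optimal, since the estimate $\kappa/2$ always has error at most $\kappa/2$. Part (a) covers every effective hierarchy of upper relaxations, because one can run through the hierarchy until it improves on $\kappa$.

### 3.3 Word sets with computable premiums

Call $P_0$ *computable* if, given $p\in\mathbb N$ and a rational $\varepsilon>0$, one can compute a finitely supported law within $p$-Wasserstein distance $\varepsilon$ of $P_0$ for the uniform norm. This law must have rational weights and be carried by piecewise linear paths with rational nodes. Rational empirical laws are computable. So is Brownian motion with rational drift and volatility, by interpolation and quantization of its increments.

**Theorem 3.4 (Computable exact premiums).** Let $P_0$ be computable, and assume one of the following.

(a) $\mathcal W$ is *complete*: it consists of all nonempty words of length at most $N$, where $N\ge3$.

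(b) For some $k\ge1$, $\mathcal W$ contains $1^{2k}$ and $1^{2k}0$, and each of its other words has fewer than $2k$ ones.

Then an algorithm computes $\operatorname{Prem}_\delta(s)$ to any prescribed accuracy from a positive rational $\delta$ and a rational score $s$ on $\mathcal W$.

*Proof.* See Appendix B. ∎

Every word set, including that of Corollary 3.3, satisfies (b) after two words are added. The new budgets control $X_1^{2k}$ and $\int_0^1X_t^{2k}dt$, and in general they shrink the ambiguity set.

## 4 Construction of the Word Set

Fix a c.e. set $K$. In this section $C$ and the constants in $O(\cdot)$ may depend on the construction, but not on $e$, on a path, or on a measure. Let $\mathcal E$ be the set of words ending in $0$. Shuffles and nonempty suffixes of words in $\mathcal E$ again lie in $\mathcal E$.

### 4.1 Three scores

**Lemma 4.1 (Encoding by scores).** There are an integer $a\ge1$ and scores $F_0,F_1,F_2$ with integer coefficients, supported on words of $\mathcal E$ with exactly $a$ ones, such that:

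(i) if $e\in K$, some polynomial path has $F_0>0$, $F_1=e!\,F_0$ and $F_2=F_0/e!$;

(ii) if $e\in\mathbb N\setminus K$, every path has $0\le F_0\le\frac1e\,(F_1/e!+e!\,F_2)$.

*Proof.* See Appendix A. ∎

On the paths in (i), the scores can be tiny compared with the coordinates that make them up. Budgets on those coordinates would therefore not separate the two cases. We must transfer the three values to three single coordinates.

### 4.2 A circuit of marked integrals

For a path $x$ and a finite signed measure $\eta$ on $[0,1]$, define

$$
T(u,v)=T_{x,\eta}(u,v)=\int S^u_{0,s}\,S^v_{s,1}\,\eta(ds),\qquad [u]=T(u,\emptyset),\qquad g^w=S^w(x).
$$

Extend $[\,\cdot\,]$ linearly. Expand the coordinate $w$ of $S_{0,s}=S_{0,1}\otimes S_{s,1}^{-1}$ using (2.2), multiply by $S^u_{0,s}$, and integrate. This gives

$$
[u*w]-g^w[u]=\sum_{w=w'v,\ v\ne\emptyset}(-1)^{|v|}\,g^{w'}\,T(u,\overleftarrow v). \tag{4.1}
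$$

For $u,w\in\mathcal E$, the *gate* $G(u,w)$ is the set of pairs $(u,\overleftarrow v)$ with $v$ a nonempty suffix of $w$. The identities (4.1) for these suffixes form a triangular system for the values of $T$ on the gate, with diagonal entries $\pm1$.

**Preparing the scores.** Multiplication by $S^0=1$ rewrites a coordinate using words with one more zero. We may thus assume that all words of $F_i$ have $n_i$ zeros, where $n_0>n_1>n_2\ge1$.

Consider a finite set $D\subset\mathbb N$ and words $w_j\in\mathcal E$, $j\in D$, each with $a$ ones and at most $n_0$ zeros. Let $\mathcal D_l$ be the set of pairs $(j,v)$ such that $j\in D$ and $v$ is a suffix of $w_j$ with $a$ ones and $l$ zeros. We choose the family so that

$$
F_i=\sum_{(j,v)\in\mathcal D_{n_i}}(-1)^jS^v,\qquad i=0,1,2. \tag{4.2}
$$

To see that this is possible, add a word $w$ with $l$ zeros under an unused even or odd index. This changes the sum over $\mathcal D_l$ by $\pm S^w$ and leaves the sums with larger $l$ unchanged. We can therefore arrange (4.2) for $i=0,1,2$ in turn.

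**Live words.** Let $L=\max(D\cup\{n_0\})$ and $A=2a+L+2$. Define

$$
\begin{aligned}
u_j&=1^{a+j}\,0\,1\,0\,1^{L+1-j}\,0&&(1\le j\le L),\\
q_j&=1^{a+j}\,0\,1^{L+2-j}\,0&&(2\le j\le L),\\
o_l&=1^l\,0^{l+2}\,1^{A-l}\,0&&(1\le l\le n_0).
\end{aligned}
$$

Also put

$$
q=1^A0,\qquad o=o_{n_0},\qquad o'=1^{n_0}0^{n_0+1}1^{A-n_0}0,\qquad n=|o|.
$$

The *live* words are the $u_j$, the $o_l$, and the concatenations $vu_j$ with $j\in D$ and $v$ a nonempty suffix of $w_j$. They are distinct, have length at most $n$, and end in $10$. The words $q_j$, $q$ and $o'$ are not live. Write $\equiv$ for equality after discarding the words that are not live.

**Lemma 4.2 (Copying, multiplying and adding).**

1. $q_j*0\equiv u_{j-1}+u_j$ for $2\le j\le L$.
2. $u_j*v\equiv vu_j$ for $j\in D$ and every nonempty suffix $v$ of $w_j$.
3. $q*0^{l+2}\equiv o_l+\sum_{(j,v)\in\mathcal D_l}vu_j$ for $1\le l\le n_0$. The products $q*0$ and $q*00$ contain no live word.
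4. $o'*0\equiv(n_0+2)\,o$.

*Proof.* (1) The only live words with three zeros are the $u_i$. Deleting the first or second zero of $u_i$ leaves an initial run of $a+i+1$ or $a+i$ ones, respectively. So $q_j$ arises exactly from $u_{j-1}$ and $u_j$, in one way each.

(2) A word of $u_j*v$ has at least three runs of ones, whereas $o_l$ has two. A live word in this product is therefore of the form $v'u_{j'}$ with $|v'|=|v|$. In any interleaving, the first zero of $u_j$ is preceded by more than $a$ ones, so it lies beyond $v'$. The three zeros of $u_j$ must then occupy all the zeros of $u_{j'}$. The last letter of $v$ is a zero, so it lies in $v'$, and hence so does all of $v$. Thus $v'=v$, $j'=j$, and the interleaving is unique.

(3) A word with $A$ ones and $k+1$ zeros occurs in $q*0^k$ with multiplicity equal to its number of trailing zeros. That number is one for live words. The live words with $A$ ones are exactly those listed, and each has at least four zeros.

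(4) A word of $o'*0$ has $A$ ones, in at most three runs. A live word $vu_j$ with $A$ ones has at least four runs. By length, the only remaining candidate is $o$, and there are $n_0+2$ insertions that produce it. ∎

Now define the following pairwise disjoint collections of pairs.

- The three *outputs* are $J_i=(o_{n_i},\emptyset)$, $i=0,1,2$.
- The set $Z$ contains $(u,\emptyset)$ for every non-live $u\in\mathcal E$ with $|u|\le2n$. It also contains the gates $G(q_j,0)$, $G(u_j,w_j)$ and $G(q,0^{n_0+2})$.
- The set $Y$ is the union of $G(o',10)$ and the gates $G(o,w)$ with $w\in\mathcal E$ and $|w|\le n$.

Let $\mathcal J$ be their union. For every $(u,v)\in\mathcal J$, the word $u$ ends in $0$, the word $v$ is empty or starts with $0$, and $|u|+|v|\le2n$. Put

$$
T_i=T(J_i),\qquad \rho=\sum_{I\in Z}|T(I)|,\qquad \sigma=\sum_{I\in Y}|T(I)|,\qquad \gamma=\max_{|w|\le n}|g^w|\ge1.
$$

The set $Z$ enforces the computation. The set $Y$ handles large paths, on which small errors in $Z$ could be amplified.

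**Lemma 4.3 (The circuit).**

(a) For all $x$ and $\eta$, the number $\mu=[u_1]$ satisfies $|T_i-F_i(x)\mu|\le C\gamma\rho$ for $i=0,1,2$.

(b) For all $x$, $\eta$ and $R\ge1$, either $\gamma\le CR^n$ or $|T_0|\le C(\sigma/R+R\rho)$.

(c) There is an integer $C_1\ge1$ with the following property. Suppose that $\|x\|_\infty\le\frac12$, that $F_0(x)\ne0$, and that the running coordinates of $x$ up to level $2n$ are independent. Then some $\eta$ with finite support in $(0,1)$ gives

$$T=0\text{ on }Z,\qquad |T|\le C_1\text{ on }Y,\qquad T_i=F_i(x)/F_0(x).$$

*Proof.* (a) Apply (4.1) and Lemma 4.2 to the three kinds of gate in $Z$. The first kind gives $[u_{j-1}]+[u_j]=O(\rho)$, so $[u_j]=(-1)^{j-1}\mu+O(\rho)$. The second gives

$$
[vu_j]=g^v[u_j]+O(\gamma\rho)=(-1)^{j-1}g^v\mu+O(\gamma\rho).
$$

The third gives $[o_l]=-\sum_{\mathcal D_l}[vu_j]+O(\rho)$. Now use (4.2).

(b) For nonempty $w$, let $h_w\ge1$ be the largest value of $|g^{w'}|$ over proper prefixes $w'$ of $w$, including the empty prefix.

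*Case 1: $|g^w|>Rh_w$ for some $w\in\mathcal E$ with $|w|\le n$.* The words of $o*w$ are too long to be live. Hence (4.1) gives $|g^w||T_0|\le C\rho+h_w\sigma$, and so $|T_0|\le C\rho+\sigma/R$.

*Case 2: there is no such word, and $|x_1|>R$.* Then $|g^{10}|\le R|x_1|$. The two identities of the gate $G(o',10)$ give

$$
T(o',0)=-(n_0+2)T_0+O(\rho),
$$

$$
x_1T(o',0)=T(o',01)+g^{10}[o']-[o'*10].
$$

Both $[o']$ and $[o'*10]$ are $O(\rho)$, the latter because its words have length $n+1$. Dividing the second identity by $x_1$ and using the first gives $|T_0|\le C(\sigma/R+R\rho)$.

*Case 3: there is no such word, and $|x_1|\le R$.* We prove $|g^w|\le CR^{|w|}$ for $|w|\le n$ by induction on the length, and then on the number $j$ of trailing ones. If $j=0$, use $|g^w|\le Rh_w$. If $j\ge1$, write $w=w'1$. The shuffle identity expresses $x_1g^{w'}$ as $jg^w$ plus coordinates of the same length with $j-1$ trailing ones. This closes the induction, so $\gamma\le CR^n$.

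(c) By independence and continuity, the vectors $(S^u_{0,s})_{|u|\le2n}$ with $s\in(0,1)$ span the whole space. A finitely supported $\eta$ can therefore prescribe all the values $[u]$, $|u|\le2n$. Set

$$
[u_j]=\frac{(-1)^{j-1}}{F_0(x)},\qquad [vu_j]=g^v[u_j],\qquad [o_l]=-\sum_{(j,v)\in\mathcal D_l}[vu_j],
$$

and give every other word the value zero. By (4.2), $T_i=F_i(x)/F_0(x)$. By Lemma 4.2, the left side of (4.1) vanishes throughout each gate in $Z$. Triangularity gives $T=0$ on $Z$.

For the gates in $Y$, the left sides have the form $-g^w$, $n_0+2$ or $0$. All coefficients $g^{w'}$ have modulus at most $1$. Solving the triangular systems gives a bound $C_1$ depending only on $n$. ∎

### 4.3 Marked integrals as coordinates of one path

We next let the path itself supply the measure, through narrow spikes. Put $\alpha=2n+2$. For $I=(u,v)\in\mathcal J$, define the word $\widehat I$, two auxiliary words, and a measure by

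$$
\widehat I=u\,1^{\alpha+1}\,0\,1^\alpha\,v,\qquad H_1=1^{4\alpha},\qquad H_2=1^{2\alpha}\,00\,1^{2\alpha},\qquad \eta_x(ds)=\frac{x_s^{2\alpha+1}\,ds}{\alpha!\,(\alpha+1)!}.
$$

The long runs of ones show that these words are all distinct. By (2.1), $S^{H_1}$ and $S^{H_2}$ are nonnegative.

**Lemma 4.4 (Spikes).**

(a) Every path satisfies $|S^{\widehat I}(x)-T_{x,\eta_x}(I)|\le C\,(1+S^{H_1}(x)+S^{H_2}(x))$ for $I\in\mathcal J$.

(b) Let $x$ be Lipschitz with $\|x\|_\infty\le\frac12$, and let $\eta$ have finite support in $(0,1)$. There is a Lipschitz path $y$ with $S^{H_1}(y)+S^{H_2}(y)\le C$ and $|S^{\widehat I}(y)-T_{x,\eta}(I)|\le C$ for $I\in\mathcal J$.

*Proof.* (a) In formula (2.1) for $\widehat I$, let $s$ be the time of the inserted zero, and let $s^-$ and $s^+$ be the neighboring times. The integrand is the product of the integrands of $S^u_{0,s}$ and $S^v_{s,1}$ with

$$
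\frac{(x_s-x_{s^-})^{\alpha+1}(x_{s^+}-x_s)^\alpha}{(\alpha+1)!\,\alpha!}.
$$

The first two factors do not involve $x_s$, because $u$ ends in $0$ and $v$ is empty or starts with $0$. Since $\alpha$ is even, the term of degree $2\alpha+1$ in $x_s$ integrates to $T_{x,\eta_x}(I)$.

Every other monomial has degree at most $2\alpha$ in each variable and total degree at most $4\alpha$. Take absolute values and enlarge the simplex to a cube. This gives

$$
|S^{\widehat I}(x)-T_{x,\eta_x}(I)|\le C\left(1+\|x\|_{2\alpha}^{4\alpha}+x_1^{4\alpha}\right). \tag{4.3}
$$

Put $N=\|x\|_{2\alpha}^{2\alpha}$. Writing $x_t=x_1-(x_1-x_t)$, we obtain

$$
\tfrac12N^2=\iint_{s<t}x_s^{2\alpha}x_t^{2\alpha}\,ds\,dt\le C\left(S^{H_2}+Nx_1^{2\alpha}\right).
$$

Hence $N^2\le C(S^{H_2}+x_1^{4\alpha})$. Since $x_1^{4\alpha}=(4\alpha)!\,S^{H_1}$, part (a) follows.

(b) Write $\eta$ as a sum of masses $\beta_i$ at points $s_i$. Choose a compactly supported Lipschitz function $\varphi\ge0$ with $\int\varphi^{2\alpha+1}=\alpha!(\alpha+1)!$. Using real odd roots, set

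$$
\psi^h_s=\sum_ih\,\beta_i^{1/(2\alpha+1)}\,\varphi\big(h^{2\alpha+1}(s-s_i)\big),\qquad y^h=x+\psi^h.
$$

For large $h$ the spikes have disjoint supports inside $(0,1)$, and $\|\psi^h\|_{2\alpha}\to0$ as $h\to\infty$. The mixed terms of $(x+\psi^h)^{2\alpha+1}$ therefore tend to zero in $L^1$. It follows that $\eta_{y^h}\to\eta_x+\eta$ weakly, with bounded total variation.

The functions $S^u_{0,s}$ and $S^v_{s,1}$ involve only the terminal value and integrals of powers of order at most $2n$. They thus converge uniformly in $s$ to those of $x$. Consequently,

$$
T_{y^h,\eta_{y^h}}(I)\longrightarrow T_{x,\eta_x}(I)+T_{x,\eta}(I),
$$

where $|T_{x,\eta_x}(I)|\le1$. For large $h$ we have $\|y^h\|_{2\alpha}\le1$ and $|y^h_1|\le\frac12$. This bounds $S^{H_1}(y^h)$, $S^{H_2}(y^h)$ and the right side of (4.3). Take $y=y^h$ with $h$ large. ∎

### 4.4 Proof of Proposition 3.1

Let $\mathcal W=\{\widehat I:I\in\mathcal J\}\cup\{H_1,H_2\}$ and $J=\widehat{J_0}$. Put $\vartheta_e=1/(e!\,e^{n+1})$. Identifying $I$ with $\widehat I$, define $\theta^e$ by the table below. Its smallest entry is $\vartheta_e$.

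| Coordinate | $J_0$ | $J_1$ | $J_2$ | in $Y$ | in $Z\cup\{H_1,H_2\}$ |
|---|---|---|---|---|---|
| $\theta^e$ | $1$ | $4\,e!$ | $4/e!$ | $2C_1$ | $\vartheta_e$ |

*The case $e\in K$.* The scores $F_i$ are continuous and homogeneous of the same degree. Scale down the path of Lemma 4.1(i) and perturb it using Lemma 2.1. This gives a Lipschitz path $x$ satisfying the hypotheses of Lemma 4.3(c), with

$$
|F_1(x)/F_0(x)|\le2\,e!,\qquad |F_2(x)/F_0(x)|\le2/e!.
$$

The resulting measure $\eta$ has $T_0=1$ and $|T(I)|\le\theta^e_I/2$ for every other $I\in\mathcal J$. Lemma 4.4(b), applied to $\lambda\eta$, proves (i).

*The case $e\notin K$.* Take any $x$ and $\eta$, and apply Lemma 4.3(b) with $R=e$. If $\gamma\le Ce^n$, then Lemmas 4.3(a) and 4.1(ii) give

$$
|T_0|\le\frac1e\left(\frac{|F_1\mu|}{e!}+e!\,|F_2\mu|\right)+Ce^n\rho\le\frac1e\left(\frac{|T_1|}{e!}+e!\,|T_2|\right)+C\,e!\,e^n\rho.
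$$

Otherwise $|T_0|\le C(\sigma/e+e\rho)$. In both cases,

$$
|T_0|\le\frac Ce\sum_{I\in\mathcal J}\frac{|T(I)|}{\theta^e_I}.
$$

Take $\eta=\eta_x$ and replace each $T(I)$ by $S^{\widehat I}$ using Lemma 4.4(a). Since $e\vartheta_e\le1$, the total error is at most $C(1+S^{H_1}+S^{H_2})/(e\vartheta_e)$. This proves (ii). ∎

## 5 Conclusion and Further Work

For general word sets, the ambient relaxation cannot be refined into a convergent computational method. On the word set constructed here, every algorithm producing valid upper bounds eventually does no better than the effective budget along our profiles, although that bound is usually far from exact. For complete word sets on one asset, or after adding two dominating words, the exact premium can be computed for computable baselines. The choice of words thus affects both the size of the robust premium and whether it can be found at all.

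Three questions remain. What is the smallest level at which inapproximability occurs? Does the premium statement of Theorem 3.2(ii) have a counterpart for small budgets, where we have proved only the tail statement? Can the algorithm of Theorem 3.4 be made efficient and extended to several assets?

## Appendix A. Proof of Lemma 4.1

**Step 1: a polynomial map.** The set $\{e!:e\in K\}$ is c.e. Let $P(m,\zeta)$, with $\zeta\in\mathbb Z^d$, represent it as in Section 2.3. Define

$$
\Psi(m,\zeta)=\left(m^2,\ \ m^3+2m^4P^2,\ \ m+2m^4P^2\right).
$$

If $e\in K$, some integer point gives $\Psi=(e!)^2\,(1,e!,1/e!)$. If $e\notin K$, every integer point satisfies

$$
0\le\Psi_0\le\tfrac1e\left(\Psi_1/e!+e!\,\Psi_2\right). \tag{A.1}
$$

Indeed, when $P\ne0$ we have $\Psi_1\ge0$ and $\Psi_2\ge m^2$. When $P=0$ we have $m=e'!$ with $e'\ne e$, so $m/e!+e!/m\ge e$.

It now suffices to find a triple $F$ of rational scores, supported on words of the required form, with two properties:

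- every $F(x)$ is a convergent nonnegative combination of values of $\Psi$ at integer points;
- a positive multiple of each such value is attained by a polynomial path.

Clearing denominators then completes the proof.

**Step 2: spectral moments are scores.** Let $p_i$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\mathsf Lp_i=\omega_ip_i$, where

$$
\mathsf L=-\frac d{dt}\,t(1-t)\frac d{dt},\qquad \omega_i=i(i+1).
$$

Fix $r\ge1$, and let $y(t)=S^{10^{2r}}_{0,t}(x)$ be the $2r$-fold primitive of $x$. Let $\nu_x$ be the measure with mass $\langle y,p_i\rangle^2$ at $\omega_i$ for each $i>2r$.

Integration by parts produces no boundary terms, since $t(1-t)$ vanishes at both ends. For $0\le j\le r$, Parseval's identity therefore gives

$$
M_j(x):=\int z^j\,\nu_x(dz)=\langle\mathsf L^jy,y\rangle-\sum_{i\le2r}\omega_i^j\langle y,p_i\rangle^2.
$$

The function $\mathsf L^jy$ is a combination of the derivatives $y^{(i)}(t)=S^{10^{2r-i}}_{0,t}$, $i\le2j$, whose coefficients are integer polynomials in $t$. Also, $p_i/\sqrt{2i+1}$ is an integer polynomial. By the shuffle identity, $M_j$ is a rational score supported on words of $\mathcal E$ with exactly two ones.

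Given a finite set $E$ of indices exceeding $2r$, take

$$x=\sum_{i\in E}\left(p_i^{(2r)}-p_i^{(2r)}(0)\right).$$

Then $y-\sum_{i\in E}p_i$ has degree at most $2r$. Hence $\nu_x$ consists of unit masses at $\omega_i$, $i\in E$.

**Step 3: selecting one tuple.** Put $k=6(d+1)$ and $z=(z_0,\dots,z_k)$. Divide $z_1,\dots,z_k$ into consecutive blocks of six. Define $\xi(z)\in\mathbb R^{d+1}$ by applying to each block the form

$$
\tfrac12(z_2-z_1)-(z_4-z_3)+\tfrac12(z_6-z_5).
$$

The numbers $\omega_i$ are even, so $\xi(z)$ is integral whenever the entries of $z$ are eigenvalues. On the block $(\omega_{i-1},\omega_i,\omega_{j-1},\omega_j,\omega_{l-1},\omega_l)$ the form equals $i-2j+l$. Every integer vector is thus obtained from eigenvalues $z_1^\star<\dots<z_k^\star$ with arbitrarily large indices.

Let $U(z)=\sum_{i=1}^kiz_i$ and $R(z)=z_0-U(z)(U(z)+1)$. Complete the tuple by setting $z_0^\star=\omega_{U(z^\star)}$, which exceeds $z_k^\star$. Then $R(z^\star)=0$.

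No other permutation of $z^\star$ is a zero of $R$. If $z_0^\star$ stays in position zero, a nontrivial permutation strictly decreases $U$, by the rearrangement inequality. If it moves, then $U\ge z_0^\star$, and so $R<0$.

Consider the nonnegative polynomial

$$
\Xi(z)=\prod_{i<j}(z_i-z_j)^2\ \prod_{\pi\ne\mathrm{id}}R(z_{\pi(0)},\dots,z_{\pi(k)})^2.
$$

Among tuples with entries in $\{z_0^\star,\dots,z_k^\star\}$, it is nonzero exactly at $z^\star$.

**Step 4: the scores.** Choose $r$ at least the degree of $\Xi\cdot(\Psi\circ\xi)$, and put

$$
F(x)=\int\Xi(z)\,\Psi(\xi(z))\,\nu_x^{\otimes(k+1)}(dz).
$$

The integral converges absolutely. Each component is a rational combination of products of $k+1$ of the scores $M_j$. It is therefore a score on words of $\mathcal E$ with $a=2(k+1)$ ones.

The first property in Step 1 holds because $\Xi\ge0$. For the second, choose $z^\star$ as in Step 3, with all indices exceeding $2r$. By Step 2, some polynomial path $x$ has $\nu_x$ equal to the sum of unit masses at the entries of $z^\star$. Then $F(x)=\Xi(z^\star)\Psi(\xi(z^\star))$, with $\Xi(z^\star)>0$. ∎

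## Appendix B. Proof of Theorem 3.4

In case (a), choose $k$ with $N\in\{2k+1,2k+2\}$. Let $\mathcal F$ be the closure of $\Phi(\mathcal X)$, and let $|\cdot|$ be the maximum norm. All constants below can be computed from the input.

**Step 1: domination.** For $c=(c_1,\dots,c_r)$, put $|c|=\sum_i c_i$ and

$$
m_c(x)=\int_{0<s_1<\dots<s_r<1}\prod_ix_{s_i}^{c_i}\,ds.
$$

By (2.1), each selected coordinate is a rational combination of pure powers of $x_1$ and terms $x_1^jm_c(x)$. Call $c$ *tame* if its entries are all below $2k$, or if it is one of $(2k)$, $(2k,0)$ and $(0,2k)$. The only other index that can occur is $(2k+1)$, and it occurs only when $N=2k+2$. We treat $f=m_{(2k+1)}(x)$ as a separate variable.

Thus $\Phi(x)=\Theta(x,x_1,f)$ for a continuous map $\Theta$ on $L^{2k}\times\mathbb R^2$. Its range lies in $\mathcal F$. Indeed, paths with any prescribed terminal value are dense in $L^{2k}$. A spike as in Lemma 4.4(b), with $k$ in place of $\alpha$, then brings $\int x^{2k+1}$ arbitrarily close to any value while being small in $L^{2k}$.

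Every tame term that occurs satisfies

$$
|x_1|^j\,\|x\|_{2k}^{|c|}\le C\,(1+|\Phi(x)|). \tag{B.1}
$$

If $j+|c|\le2k$, this follows from the presence of $1^{2k}$ and $1^{2k}0$ in $\mathcal W$. Otherwise $N=2k+2$, $j+|c|=2k+1$ and $j\ge1$. The left side is then at most $|x_1|^{2k+1}+|x_1|\|x\|_{2k}^{2k}$. By the shuffle identity, both terms are absolute values of scores of level at most $N$.

**Step 2: finitely many shapes.** Given $\varepsilon>0$, we claim that one can compute a finite set $\mathcal N$ of rational step functions with the following property. If $\|x\|_{2k}=1$, some $\tilde x\in\mathcal N$ has $|m_c(x)-m_c(\tilde x)|\le\varepsilon$ for every tame $c$ that occurs.

Divide $[0,1]$ into $M$ equal cells, and modify $x$ on each cell in three stages.

1. Truncate $x$ at $\pm M$.
2. Overwrite an initial part of the cell by the value $2M$, so as to restore the integral of $x^{2k}$ over the cell. The overwritten length is at most $M^{-2k}$ times that integral.
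3. Rearrange the function increasingly on the cell.

For $j<2k$, the first two stages change $x^j$ by $O(1/M)$ in $L^1$. The third preserves the primitive $\int_0^tx^j$ at grid points. By Hölder's inequality, this primitive varies by at most $M^{-1/(2k)}$ on a cell. So these primitives change uniformly by $O(M^{-1/(2k)})$, and their total variations stay at most $1$.

When all entries of $c$ are below $2k$, the number $m_c$ is an iterated integral of these primitives. Replacing one integrator at a time and integrating by parts shows that it changes by $O(M^{-1/(2k)})$. The three remaining tame integrals change by at most $1/M$, since the cell integrals of $x^{2k}$ are preserved.

The modified functions are bounded by $2M$ and monotone on each cell. Rounding values and jump times gives explicit finite $L^{2k}$-nets for this class. Each tame $m_c$ is Lipschitz on bounded subsets of $L^{2k}$, which proves the claim.

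By homogeneity and (B.1), we can therefore compute a finite $\mathcal N$ such that

$$
\mathcal F_\varepsilon=\{\Theta(h\tilde x,v,f):\tilde x\in\mathcal N,\ (h,v,f)\in\mathbb R^3\}\subseteq\mathcal F
$$

contains a point at distance less than $\varepsilon(1+|z|)$ from each $z\in\mathcal F$. This set is a finite union of images of polynomial maps with rational coefficients.

**Step 3: stability.** Write $s=\ell\cdot\Phi$. For a law $\mu$ carried by $\mathcal G\subseteq\mathbb R^{\mathcal W}$, let $V(\mu,\mathcal G)$ be the supremum of $\mathbb E[\ell\cdot(z'-z)]$ over random pairs with

$$z\sim\mu,\qquad z'\in\mathcal G,\qquad \mathbb E|z'_I-z_I|\le\delta_I\quad(I\in\mathcal W).$$

Suppose a feasible pair is moved by a total $L^1$ distance $\varepsilon'$, so that it has the marginal and range required by another such problem. Its costs are then at most $(1+\varepsilon'/\min_I\delta_I)\delta$. Setting $z'=z$ on a suitable independent event restores feasibility. The total loss in the objective is at most

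$$\Big(\sum_I|\ell_I|+\frac{\kappa}{\min_I\delta_I}\Big)\varepsilon'.$$

We apply this observation three times.

First, round $z'$ to a countable dense subset of $\Phi(\mathcal X)$ and choose a path over each point of that subset. This shows that $\operatorname{Prem}_\delta(s)=V(\Phi_\#P_0,\mathcal F)$.

Second, $\Phi$ is locally Lipschitz with polynomially growing constant. We can thus compute a finitely supported rational law $\widehat\mu$ on $\mathcal F$ within $1$-Wasserstein distance $\varepsilon$ of $\Phi_\#P_0$. Gluing couplings shows that replacing $\Phi_\#P_0$ by $\widehat\mu$ changes $V$ by $O(\varepsilon)$.

Third, put $\mathcal G=\mathcal F_\varepsilon\cup\operatorname{supp}\widehat\mu\subseteq\mathcal F$. Rounding $z'$ to a countable dense subset of $\mathcal G$ moves it by at most $\varepsilon\,\mathbb E(1+|z'|)$ in $L^1$. The budgets bound this expectation. Altogether,

$$
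|\operatorname{Prem}_\delta(s)-V(\widehat\mu,\mathcal G)|\le C\varepsilon.
$$

**Step 4: a finite problem.** The integrals of $m$ integrable functions under a probability law are matched by a law with at most $m+1$ atoms, chosen in any given set of full measure (Richter, 1957). Apply this to the objective and the costs, conditionally on each atom of $\widehat\mu$. It then suffices to use $|\mathcal W|+2$ destinations per atom.

For rational $t$, the statement $V(\widehat\mu,\mathcal G)>t$ is consequently a first-order statement over the reals with rational coefficients. Tarski's algorithm and bisection on $[0,\kappa]$ compute $V(\widehat\mu,\mathcal G)$ to any accuracy. ∎

## References

Blanchet, J., & Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research, 44*, 565–600.

Chang, J., & Lyons, T. (2019). *Insertion algorithm for inverting the signature of a path.* arXiv:1907.08423.

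Chen, R. (2026). *Undecidability of bag query containment and unconditional linear information inequalities.* arXiv:2612.24918.

Friz, P. K., & Victoir, N. B. (2010). *Multidimensional stochastic processes as rough paths.* Cambridge University Press.

Hatami, H., & Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society, 24*, 547–565.

Ichiba, T., & Shi, Q. (2026). *Path-space model risk via signature-induced optimal transport.* arXiv:2607.20343.

Jurdjevic, V., & Kupka, I. (1985). Polynomial control systems. *Mathematische Annalen, 272*, 361–368.

Kenyon, R. (2026). *Patterns in sequences.* arXiv:2601.04078.

Matiyasevich, Y. (1993). *Hilbert's tenth problem.* MIT Press.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Mathematics, 1346*. Springer.

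Mohajerin Esfahani, P., & Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming, 171*, 115–166.

Post, E. L. (1944). Recursively enumerable sets of positive integers and their decision problems. *Bulletin of the American Mathematical Society, 50*, 284–316.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM, 3*, 147–162.

Schell, A. (2026). *The path signature as a vector measure.* arXiv:2612.48865.

Seki, S. (2011). *Absoluteness of subword inequality is undecidable.* arXiv:1108.2758.

Tarski, A. (1951). *A decision method for elementary algebra and geometry.* University of California Press.
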